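# Watermarking at Minimum Risk: The Optimal Risk–Length Trade-off of Unbiased Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased watermark preserves the output distribution of a large language model (LLM) on average over keys, but one particular key can still favor bad tokens. Mao et al. (2024) measure this risk by the variance, over keys, of the top token's probability. They prove that their STA-1 method is less risky than three baselines on distributions with one spike and a flat tail. We determine the best trade-off between this risk and the text length needed for black-box detection, over all sequential unbiased watermarks and for every finite mixture of next-token distributions. The answer is a water-filling formula. It is tight up to constant factors at each fixed type II error, uniformly in the risk, the type I error and the vocabulary size. It is attained by a new method, Offering Then Sampling (OTS). We also solve the problem for a stricter risk that covers every set of tokens. On the distributions studied by Mao et al., we reduce their risk to zero while raising the green-token rate, and we find the exact optimal error exponent of memoryless watermarks for large vocabularies.

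**Table 1: Scope of earlier guarantees and of this paper.**

| Work | Compared against | Budget | Detection criterion |
|---|---|---|---|
| Mao et al. (2024) | three baselines, flat tails | variance | not matched |
| Tsur et al. (2025) | binary-score watermarks | none | mean score |
| Gloaguen et al. (2026); Li et al. (2026) | samplers for a fixed score | $\chi^2$, KL and others | mean score |
| Lattimore (2026) | memoryless watermarks, all detectors | none | length, up to logarithms |
| This paper | sequential watermarks, all detectors | any variance | length, up to constants |

## 1 Introduction

Text written by LLMs is cheap to produce and hard to recognize. A watermark makes it recognizable by correlating the sampled tokens with a secret key (Kirchenbauer et al., 2023; Aaronson, 2023). We ask for two properties during generation.

**Unbiased:** Averaging over the key recovers the model's distribution.

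**Low-risk:** The probability of an unsatisfactory token varies little from key to key. This matters most in low-entropy tasks such as code generation.

We ask for two more during detection.

**Black-box:** The detector sees only the key and the text.

**Guarantee:** Both error probabilities are provably small at a given length.

The main theorem of Mao et al. (2024, Theorem 2) ranks STA-1 below Dipmark, $\gamma$-reweight and RDW in risk. It concerns one family of distributions and does not hold detectability fixed. Since unwatermarked sampling has no risk at all, the natural question is how little risk is possible at a required detectability. To our knowledge, later work does not answer it (Table 1 and Appendix A).

The answer is simplest when every step has sorted probabilities $p_1\ge p_2\ge\cdots$. Suppose the probability of every token set must have variance at most $v$. At fixed error levels, the optimal length is then of order
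$$\frac{1}{\sum_{i\ge2}\min\{p_i,v\}}.$$
When $p_1\ge1/2$, STA-1 needs at least order $1/v$ tokens. It therefore loses a factor equal to the effective number of alternatives to the top token, which can be the whole vocabulary.

**This paper makes three contributions.**

1. We characterize the optimal length at every risk level, for arbitrary finite mixtures of next-token distributions (Theorem 2). The lower bound allows any detector, reused keys and samplers with memory.

2. We give an untuned method, OTS-1, that uses the ordinary green-list count. For every fixed probability profile, its risk over all token sets is at most half that of any competitor, at a constant-factor cost in length (Corollary 1).

3. In the protocol of Mao et al., we improve the risk and the green-token rate of STA-1 at once, and we obtain the exact limiting error exponent (Theorem 4).

## 2 Preliminary

**Notations.** The vocabulary $\mathcal V$ has $N\ge2$ tokens. At step $t$ the model supplies a distribution $p^t$, and a token $x^t$ is generated. The history is $H_t=(p^s,x^s)_{s<t}$. The *profile* of a distribution is its sorted vector $p_1\ge\cdots\ge p_N$. The token of rank 1 is $x_{max}$, and the others are *alternatives*. Their total mass is $\varepsilon=1-p_1$.

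A watermark draws a key $k$ independently of the model and samples $x^t$ from a distribution $q^t=q^t(\cdot\mid k,H_t,p^t)$. It is *memoryless* if $k=(k^1,k^2,\dots)$ has i.i.d. entries and $q^t=q(\cdot\mid k^t,p^t)$.

**Definition 1 (Unbiasedness and risk).** A watermark is unbiased if $\mathbb E[q^t\mid H_t,p^t]=p^t$ at every step. Its *top risk* and *set risk* at step $t$ are
$$R_t^{top}=\mathbb V[q^t(x_{max})\mid H_t,p^t],\qquad R_t^{set}=\max_{B\subseteq\mathcal V}\mathbb V[q^t(B)\mid H_t,p^t].$$

For memoryless watermarks, unbiasedness and top risk are the notions of Mao et al. Set risk is at least top risk, and it protects a user whichever tokens that user finds unsatisfactory. Whenever we discuss top risk, we assume $p_1>p_2$.

**Definition 2 (Source).** Let $\xi$ be a finitely supported law on profiles. In a *$\xi$-source*, each step draws a fresh profile from $\xi$. Its masses are assigned to tokens arbitrarily, using the history and auxiliary randomness but not the key. A watermark has *risk at most $v$ on $\xi$* if $\frac1T\sum_{t\le T}\mathbb E R_t\le v$ for every $\xi$-source.

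When $\xi$ is concentrated on one profile $p$, we say "on $p$". This covers every model whose next-token distributions are rearrangements of $p$. None of our constants depends on the support of $\xi$.

**Definition 3 (Detectability).** A watermark is *$(\alpha,\beta)$-detectable at length $T$ on $\xi$* if some test of $(k,x^{1:T})$ has both of the following properties. It flags each fixed text with probability at most $\alpha$ over the key. It misses the output of each watermarked $\xi$-source with probability at most $\beta$.

## 3 Method: Offering Then Sampling

We first describe the sampler and its one-list version. We then state the optimal trade-off and the detection guarantees. Last, we give the graded version that attains the trade-off for every source.

### 3.1 Offering Then Sampling with One List (OTS-1)

At each step the key gives every token a fresh independent *label* with law $\mu$. For a profile $p$, choose acceptance functions $h_2,\dots,h_N$ from labels to $[0,1]$ such that
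$$a_i:=\mathbb E_\mu h_i\le p_i/2.$$
Put $a_1=0$ and $c_i=\prod_{j>i}(1-a_j)$.

**Algorithm 1: One step of OTS**

1. Rank the tokens by probability. Let $z_i$ be the label of the token of rank $i$.
2. For $i=N,N-1,\dots,2$, offer the token of rank $i$. Accept it with probability $h_i(z_i)$, using a private coin. Output the first accepted token.
3. If no offer is accepted, output rank $i$ with probability $r_i=(p_i-a_ic_i)/c_1$.

Acceptance followed by a residual draw is the pattern of maximal coupling, used in speculative sampling (Leviathan et al., 2023) and for green lists (Xie et al., 2024). Here the offers are designed to spread the variance over many alternatives.

**Theorem 1.** *OTS is unbiased, and the following hold.*

*(a) Its set risk at $p$ is at most $\sum_{i\ge2}\mathbb E_\mu h_i^2$.*

*(b) There are weights $w_i\in[1/2,1]$ such that, for every bounded $\varphi$, the label $Z$ of the output satisfies*
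$$\mathbb E\varphi(Z)=\mathbb E_\mu\varphi+\sum_{i\ge2}w_i\operatorname{Cov}_\mu(h_i,\varphi).$$

*(c) For any LLM, prompt and set $\mathcal B$ of complete texts, $\mathbb V_k[\Pr(x^{1:T}\in\mathcal B\mid k)]\le\sum_t\mathbb E R_t^{set}$.*

*The proof is in Appendix C.1.*

Part (c) bounds, for example, the key-to-key variance of a generated program's pass rate.

In **OTS-1**, a label is green with probability $\gamma\le1/2$ and red otherwise. Define the clipped tail mass
$$S_p(v)=\sum_{i\ge2}\min\{p_i,v\}.$$
Let $\lambda\ge0$ be the smallest solution of $S_p(\lambda)=\min\{2\gamma,\varepsilon\}$, and set
$$a_i=\tfrac12\min\{p_i,\lambda\},\qquad h_i(\text{green})=a_i/\gamma,\qquad h_i(\text{red})=0.$$
Since $\sum_i a_i\le\gamma$, Theorem 1(a) gives
$$R^{set}\le\sum_i a_i^2/\gamma\le\lambda/2.\tag{1}$$

#### 3.1.1 The Optimal Risk

Fix $0<\alpha\le\beta\le1/16$, and put
$$M=\frac{\ln(1/\alpha)}{\ln(1/\beta)}\ge1,\qquad g(y)=\min\{\ln(1+y),M\}.$$
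For $u>0$, let $n_p(u)=\#\{i\ge2:p_i>u\}$. The *spectrum* of $\xi$ is $n(u)=\mathbb E_{p\sim\xi}\,n_p(u)$. It vanishes for $u\ge1/2$, and its integral is at most 1. Define
$$W_\xi(v)=\max\Big\{\int n(u)\,g(y(u))\,du\;:\;0\le y\le n,\ \int y(u)\,du\le v\Big\}.\tag{2}$$
This is a water-filling problem, which spends the budget first at levels where alternatives are most numerous. Since $n$ is a step function and $g$ is concave, a step function attains the maximum. The function $W_\xi$ is concave and nondecreasing.

We also need the *tail source* $\xi^\circ$. Draw $p\sim\xi$. With probability $\varepsilon=1-p_1$, return $(p_2/\varepsilon,\dots,p_N/\varepsilon,0)$. Otherwise return $(1,0,\dots,0)$. Set
$$\Omega(v)=\begin{cases}W_\xi(v)&\text{for set risk},\\ W_\xi(v)+W_{\xi^\circ}(1)&\text{for top risk}.\end{cases}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for either risk, every $\xi$, every $v\ge0$ and all $0<\alpha\le\beta\le1/16$.*

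*(a) If $T\,\Omega(v)\ge C\ln(1/\alpha)$, then an explicit memoryless unbiased watermark has risk at most $v$ and is $(\alpha,\beta)$-detectable at length $T$ on $\xi$.*

*(b) If any unbiased watermark has risk at most $v$ and is $(\alpha,\beta)$-detectable at length $T$ on $\xi$, then*
$$T\,\Omega(v)\ge c\,\frac{\ln(1/\alpha)}{\ln(1/\beta)}.$$

*(c) If that watermark is memoryless, then also $T\,\Omega(v)\ge c\,\bar p\ln(1/\alpha)$, where $\bar p=\mathbb E_\xi\,p_1$.*

*The proof is in Appendix C.2.*

At each fixed $\beta$, the optimal length is therefore
$$T^*\asymp\frac{\ln(1/\alpha)}{\Omega(v)}.$$
For memoryless watermarks in the low-entropy regime $\bar p\ge1/2$, the constants do not depend on $\beta$ either.

**Remark 1.** For a single profile and $\alpha=\beta$,
$$(\ln2)\,S_p(v)\le W_p(v)\le S_p(v).\tag{3}$$
For the lower bound, take $y=1$ on $\{u<v:n_p(u)\ge1\}$ and zero elsewhere. For the upper bound, $g(y)\le\min\{y,1\}$ and $n_p$ is nonincreasing, so the objective is at most $\int_0^v n_p=S_p(v)$.

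**Remark 2.** The term $W_{\xi^\circ}(1)$ is the signal available at zero top risk. Its maximizer is the spectrum of $\xi^\circ$ itself. For a single profile, the term is within a factor 2 of $\sum_{i\ge3}p_i\,g((i-2)\varepsilon)$.

#### 3.1.2 Statistical Test Guarantees

OTS-1 is detected by thresholding the number $G_T$ of green tokens, which is the usual $z$-test. The next result makes no independence assumption on the model. Let $\varepsilon_t$ be the mass of the alternatives at step $t$.

**Theorem 3.** *Let $m_t=\min\{\gamma,\varepsilon_t/2\}$ and fix $m\in(0,\gamma]$. The test that flags $G_T\ge\gamma T+mT/8$ has type I error at most $e^{-m^2T/(192\gamma)}$. For any LLM and prompt watermarked by OTS-1,*
$$\Pr\Big(\text{miss and }\frac1T\sum_t m_t\ge m\Big)\le e^{-m^2T/(160\gamma)}.$$

*The proof is in Appendix C.3.*

**Corollary 1.** *Fix $T_0$ and run OTS-1 with $\gamma=1/(2800T_0)$. Let $p$ be any profile. Suppose some unbiased watermark, possibly designed for $p$, has set risk at most $v$ and is $(1/16,1/16)$-detectable at length $T_0$ on $p$. Then OTS-1 has set risk at most $v/2$ on $p$. For every $\delta\le1/16$, it is $(\delta,\delta)$-detectable at length $O(T_0\ln(1/\delta))$.*

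*The proof is in Appendix C.4.*

#### 3.1.3 Exact Results in the Low-Entropy Protocol

The protocol of Mao et al. is the profile
$$\Big(1-\varepsilon,\ \frac{\varepsilon}{N-1},\dots,\frac{\varepsilon}{N-1}\Big),\qquad 0<\varepsilon\le1/2.$$
Here a simpler sampler suffices. Draw a fresh uniform green list of size $\gamma N$, with $2\le\gamma N<N$. The *tail sampler* outputs $x_{max}$ with probability $1-\varepsilon$, and a uniformly chosen green alternative otherwise.

**Theorem 4.** *(a) In this protocol the tail sampler is unbiased, and*
$$R^{top}=0,\qquad R^{set}\le\frac{\varepsilon^2(1-\gamma)N}{4(\gamma N-1)(N-2)}.$$
*Its green-token rate is $\gamma+(1-\gamma)\varepsilon$. If $\gamma\le1/2$ and $\varepsilon\ge2/N$, this strictly exceeds the rate of STA-1 with the same list.*

*(b) Fix $\varepsilon$ and $\rho>0$. Let $E_N$ be the supremum of $\limsup_T-\frac1T\ln(\alpha_T+\beta_T)$ over memoryless unbiased watermarks of set risk at most $\rho/N$ and their detectors, where $\alpha_T,\beta_T$ are the errors of Definition 3. With $\gamma=\varepsilon^2/(\varepsilon^2+4\rho)$,*
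$$\lim_{N\to\infty}E_N=-\ln\min_{0\le\theta\le1}\Big[(1-\gamma)(1-\varepsilon)^\theta+\gamma\big(1-\varepsilon+\varepsilon/\gamma\big)^\theta\Big].$$
*The tail sampler with a green count attains this limit.*

*The proof is in Appendix C.5.*

**Example 1.** Take $N=32000$, $p_1=0.8$ and $\gamma=1/2$. STA-1 has top risk about $0.0064$ and green rate about $0.59$. The tail sampler has top risk $0$, set risk below $3.2\times10^{-7}$ and green rate $0.60$.

### 3.2 Offering Then Sampling with Graded Lists (OTS-G)

For general sources, green labels carry grades. Let $y$ maximize (2). Truncation does not change the objective, so we may assume $y\le e^M-1$. On $U=\{u:y(u)>0\}$, put
$$\bar y=\max\{y,\min(1,n)\}.$$
Then $\bar y\le\min\{n,e^M-1\}$. A label is either red or a grade $u\in U$. The grade density and the acceptance functions are
$$\mu(du)=\frac{n(u)\,y(u)}{12\,\bar y(u)^2}\,du,\qquad h_i(u)=\frac{\bar y(u)}{n(u)}\,\mathbf 1\{u<p_i\}.\tag{4}$$
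Red takes the remaining probability, and $h_i(\text{red})=0$.

The detector uses the score $s(u)=\frac1{16}\ln(1+\bar y(u))$, with $s(\text{red})=0$. Let $\sigma=\mathbb E_\mu(e^s-1)$, and let $Z_t$ be the label of $x^t$. The detector flags the text if
$$\sum_t s(Z_t)\ge T\sigma+\ln(1/\alpha).\tag{5}$$
It reads one label per token.

**Remark 3.** Approximate knowledge of the spectrum suffices, and independence is not needed. For any LLM, let $\hat n=\frac1T\sum_t n_{p^t}$, and let $\mathcal E$ be the event that $n\le\hat n\le2n$ on $U$. Appendix C.2 shows that the average set risk is at most $v/6$ on $\mathcal E$. It also shows that $\Pr(\text{miss and }\mathcal E)\le\beta$ once $TW_\xi(v)\ge9000\ln(1/\alpha)$.

## 4 Analytical Comparison

We report no experiments. This section compares the optimum with STA-1 analytically.

**Proposition 1.** *Run STA-1 with fresh green lists of any proportion. If it is $(1/16,1/16)$-detectable at length $T$ on a profile $p$, then its top risk is at least $p_1^2/(2T)$.*

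*The proof is in Appendix B.*

Table 2 evaluates Theorem 2 using Remarks 1 and 2. We take $\alpha=\beta=1/16$ and $\varepsilon<1/2$, with $\varepsilon T$ larger than a sufficiently large constant. In the two middle rows, $N$ is sufficiently large in terms of $T$. Constants in the Zipf row depend on its exponent.

**Table 2: Orders of the optimal risk and length.**

| Tail | Least set risk at length $T$ | Least length at zero top risk |
|---|---|---|
| One alternative | $1/T$ | not detectable |
| Geometric, $p_{i+1}\asymp\varepsilon2^{-i}$ | $1/(T\ln(\varepsilon T))$ | $\varepsilon^{-2}$ |
| Zipf, $p_{i+1}\asymp\varepsilon i^{-s}$, $1<s<2$ | $T^{-1}(\varepsilon T)^{-1/(s-1)}$ | $\varepsilon^{-s}$ |
| Flat, $N\varepsilon\ge1$ | $1/(NT)$ | $\varepsilon^{-1}$ |

In every row, STA-1 has top risk, and hence set risk, at least $1/(8T)$ whenever it is detectable. Its set risk is polynomially larger than the optimum on Zipf tails, and larger by a factor of at least order $N$ on flat tails. When the key determines the token, as in RDW and Gumbel-max sampling, the top risk is $\varepsilon(1-\varepsilon)$ at every length.

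## 5 Related Work

Green lists are due to Kirchenbauer et al. (2023). Unbiased watermarks have been built by reweighting (Hu et al., 2023; Wu et al., 2023; Mao et al., 2024) and by keyed sampling (Aaronson, 2023; Kuditipudi et al., 2023; Dathathri et al., 2024). Optimal detection without a risk budget is studied by Huang et al. (2023) and Lattimore (2026).

Our lower bound borrows two ideas. Lattimore (2026) expresses black-box detection through random relabeling of the tokens. Hellinger divergences whose order depends on the two error levels appear in Pensia et al. (2024). The step specific to risk is Lemma 1 below. Appendix A gives a closer comparison.

## 6 Conclusions

The optimal trade-off between risk and detectability depends on how many alternatives the model offers at each probability level. Formula (2) gives this trade-off up to constants, and OTS attains it. STA-1 is less risky than its baselines, but it is far from optimal when the tail contains many tokens.

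## 7 Limitations

First, the constants in Theorem 2 and Corollary 1 are large and unoptimized, and we have not measured performance on real models. Second, for watermarks with memory our bounds differ by a factor $\ln(1/\beta)$ as $\beta\to0$. Third, the lower bounds are worst-case over token assignments and do not cover samplers that look ahead at future distributions. Finally, our constructions assume independent labels at each step. We do not analyze hash collisions or editing attacks.

## Appendix A. Research Gap Summary

Gloaguen et al. (2026) maximize the mean score for given scores under a distortion constraint. They derive the one-layer tournament, which has the same reweighting formula as STA-1, from a $\chi^2$ constraint. They list sequence-level analysis and joint optimization of the detector as limitations. Li et al. (2026) maximize a mean score over unbiased couplings under an entropy-loss budget and extend the formulation to $f$-divergences. They and Sander et al. (2026) also bound detection evidence by the entropy removed. That bound holds even for a detector that knows the model, so it does not capture the cost of black-box detection.

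Tsur et al. (2025) find the minimax mean-score gap for binary scores, without a risk budget. Lattimore (2026) is closest in method. That work bounds the black-box detection length from both sides up to logarithmic factors, for memoryless watermarks with equal error levels. Its upper bound uses Gumbel-max sampling, whose top risk is the largest possible. Theorem 2 covers every risk budget, unequal errors and watermarks with memory, and it loses no logarithm of the length.

## Appendix B. Details of STA-1

STA-1 samples a token and resamples once if that token is red. For a green list $\mathcal G$ of size $\gamma N$, this gives
$$q(x)=p(x)\big(1+\mathbf 1_{\mathcal G}(x)-p(\mathcal G)\big).$$
Put $\nu=N/(N-1)$ and $\mathrm{Gini}=\sum_ip_i(1-p_i)\le2\varepsilon$.

Assign the masses to tokens uniformly at random. Given $\mathcal G$, and given that $x$ has rank $i$, the mean of $q(x)$ is $p_i+\nu p_i(1-p_i)(\mathbf 1_{\mathcal G}(x)-\gamma)$. The likelihood ratio of $(\mathcal G,x)$ against an independent uniform token is the sum of these means:
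$$L=1+\nu\,\mathrm{Gini}\cdot(\mathbf 1_{\mathcal G}(x)-\gamma).\tag{6}$$
In particular, the green rate is $\gamma+\nu\gamma(1-\gamma)\mathrm{Gini}$.

*Proof of Proposition 1.* If $\sum_xb_x=0$, then $\sum_xb_x\mathbf 1_{\mathcal G}(x)$ has variance $\nu\gamma(1-\gamma)\sum_xb_x^2$. For $q(x_{max})-p_1$, the coefficients are $p_1\varepsilon$ and $-p_1p_i$ for $i\ge2$. Since $\sum_{i\ge2}p_i^2\ge\varepsilon^2/(N-1)$, we get
$$R^{top}\ge\nu^2\gamma(1-\gamma)p_1^2\varepsilon^2.$$
By (6), $\mathbb EL^2\le1+4R^{top}/p_1^2$ under the uniform null. Relabel independently at each step. Cauchy–Schwarz gives $(1-\beta)^2\le\alpha(\mathbb EL^2)^T$. At $\alpha=\beta=1/16$, this implies $4TR^{top}/p_1^2\ge\ln14>2$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

We identify tokens with their ranks. Averaged over labels, the acceptance coins are independent with means $a_i$. Step 2 therefore outputs $i$ with probability $a_ic_i$, and Step 3 is reached with probability $c_1=1-\sum_ia_ic_i>0$. Thus $r$ is a probability vector, and $i$ is output with probability $a_ic_i+c_1r_i=p_i$.

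**(a)** We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a square-integrable function $F$ of independent variables, it states that $\mathbb VF\le\sum_i\mathbb E\,\mathbb V_iF$, where $\mathbb V_i$ is the variance over the $i$-th variable alone.

With the other labels fixed, $q(B)$ is affine in $h_i(z_i)$. Its slope is a difference of two probabilities and so lies in $[-1,1]$. Hence $\mathbb Vq(B)\le\sum_i\mathbb V_\mu h_i\le\sum_i\mathbb E_\mu h_i^2$.

**(b)** The label $z_1$ is unused, so $\mathbb E[q(1)\mid z_1]=p_1$. For $i\ge2$,
$$\mathbb E[q(i)\mid z_i]=c_ih_i(z_i)+r_ic_1\frac{1-h_i(z_i)}{1-a_i}=p_i+w_i\big(h_i(z_i)-a_i\big),$$
where $w_i=(c_i-p_i)/(1-a_i)$. Since $c_i\le1$ and $a_i\le p_i$, we have $w_i\le1$. Also
$$c_i\ge1-\tfrac12\sum_{j>i}p_j\ge1-\tfrac12(1-p_1-p_i)\ge\tfrac12+p_i,$$
so $w_i\ge1/2$. Multiply the conditional means by $\varphi(z_i)$, take expectations and sum over $i$.

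**(c)** Fix every step key except $k^t$. Then $\Pr(x^{1:T}\in\mathcal B\mid k)$ is a mixture, over prefixes, of sums $\sum_xq(x\mid k^t,p^t)F(x)$. Here $F(x)\in[0,1]$ is the probability of ending in $\mathcal B$ after that prefix and $x$. Neither $F$ nor the mixing weights depend on $k^t$.

The variance of each sum is convex in $F$, so it is largest at an indicator function and is at most $R_t^{set}$. Apply Jensen's inequality to the mixture, and then Efron–Stein to the step keys. ∎

### C.2 Proof of Theorem 2

Write $A=\ln(1/\alpha)$ and $\Phi(y)=y\,g(y)$. The function $g$ is concave and nondecreasing with $g(0)=0$. Hence $\Phi$ is nondecreasing, and
$$\Phi(ay)\le a^2\Phi(y)\quad\text{for }a\ge1.\tag{7}$$

#### Part (a) for set risk

*Validity.* The density in (4) is at most $n/(12\bar y)\le(1+n)/12$. Since $U\subseteq(0,1/2)$, we get $\mu(U)\le1/8$. Also $0\le h_i\le1$, and
$$a_i=\int_{U\cap(0,p_i)}\frac{y}{12\bar y}\,du\le\frac{p_i}{12}.$$

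*Risk.* By Theorem 1(a), the set risk at $p$ is at most $\frac1{12}\int_U(n_p/n)\,y\,du$. Its mean under $\xi$ is at most $v/12$. On the event $\mathcal E$ of Remark 3, its time average is at most $v/6$.

*Type I error.* For a fixed text, the labels $Z_t$ are i.i.d. with law $\mu$. Thus $\mathbb Ee^{\sum_ts(Z_t)}=(1+\sigma)^T\le e^{T\sigma}$. Markov's inequality bounds the probability of (5) by $\alpha$.

*Type II error.* Put $\ell=\ln(1+\bar y)\le M$ and $I=\int_U\bar y\,\ell\,d\mu$. At each point of $U$, either $\bar y=y$ or $\bar y\le1$. In both cases $y\ell/\bar y\ge(\ln2)g(y)$, so
$$I\ge\frac{\ln2}{12}\,W_\xi(v).\tag{8}$$

Let $\varphi=1-e^{-s/M}$. On $U$ we have $s=\ell/16$, and therefore
$$\varphi\ge\frac sM-\frac{s^2}{2M^2}\ge\frac{\ell}{32M}.$$
The exponential series and the inequality $\ell\ge2\bar y/(2+\bar y)$ give
$$e^s-1-s\le\frac{\bar y-\ell}{256}\le\frac{\bar y\ell}{512}.$$
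Also $s^2\le\bar y\ell/256$. Since $M\ge1$, these bounds yield
$$\frac\sigma M-\mathbb E_\mu\varphi\le\frac{I}{256M}.\tag{9}$$

On $U$ we have $\sum_ih_i=\bar y\,n_p/n$. Theorem 1(b) then gives $\mathbb E[\varphi(Z)\mid p]\ge\mathbb E_\mu\varphi+J(n_p)$, where $J$ is the linear functional
$$J(\tilde n)=\int_U\frac{\tilde n}{n}\,\bar y\,\Big(\frac\varphi2-\mathbb E_\mu\varphi\Big)\,d\mu.$$
On $U$, $\varphi$ is an increasing function of $\bar y$, and $\varphi(\text{red})=0$. Chebyshev's association inequality gives
$$\Big(\int_U\bar y\,d\mu\Big)\,\mathbb E_\mu\varphi\le\mu(U)\int_U\bar y\varphi\,d\mu.$$
Consequently, whenever $n\le\tilde n\le2n$ on $U$,
$$J(\tilde n)\ge\Big(\frac12-\frac28\Big)\int_U\bar y\varphi\,d\mu\ge\frac I{128M}.\tag{10}$$

For a $\xi$-source, the mean of $e^{-s(Z_t)/M}=1-\varphi(Z_t)$ given the past is at most $\exp(-\mathbb E_\mu\varphi-J(n))$. Markov's inequality, (9) and (10) give
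$$\Pr(\text{miss})\le\exp\Big(\frac{T\sigma+A}{M}-T\,\mathbb E_\mu\varphi-TJ(n)\Big)\le\exp\Big(\frac AM-\frac{TI}{256M}\Big).$$
If $TW_\xi(v)\ge9000A$, then $TI\ge512A$ by (8). The bound is then at most $e^{-A/M}=\beta$.

For an arbitrary LLM, the product $\prod_t\exp\big(-s(Z_t)/M+\mathbb E_\mu\varphi+J(n_{p^t})\big)$ has mean at most 1. On $\mathcal E$, inequality (10) applies to $\hat n$. The same calculation bounds $\Pr(\text{miss and }\mathcal E)$, which proves Remark 3.

#### Part (a) for top risk

Take $C=18000$. If $W_\xi(v)\ge\Omega(v)/2$, use the watermark above, since top risk is at most set risk.

Otherwise $W_{\xi^\circ}(1)\ge\Omega(v)/2$. At each step, use a private coin to replace $p^t$ by the point mass at $x_{max}$ with probability $p_1$, and by its conditional law on the alternatives otherwise. The replaced distributions form a $\xi^\circ$-source. Apply OTS-G for $\xi^\circ$ with budget 1. The resulting watermark is memoryless, unbiased and $(\alpha,\beta)$-detectable. It has $q(x_{max})=p_1$ for every key, so its top risk is zero.

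#### Two lemmas for the lower bounds

**Lemma 1.** *Consider finitely many items with weights $\omega_j>0$ and masses $m_j\ge0$. Define $W$ by (2) with $n(u)=\sum_j\omega_j\mathbf 1\{m_j>u\}$. Let $h_j\in[0,1]$ be random variables, with any joint law, such that*
$$\mathbb Eh_j\le2m_j,\qquad\sum_j\omega_j\,\mathbb Eh_j^2\le4v.$$
*Then $Y=\sum_j\omega_jh_j$ satisfies $\mathbb E\,\Phi(2Y)\le64\,W(v)$.*

*Proof.* If $v=0$, then $Y=0$ almost surely. Otherwise let $\kappa\ge0$ be a supergradient of the concave function $W$ at $v$. For $r>0$, define
$$b(r)=\max_{0\le y\le r}\{g(y)-\kappa y/r\},$$
and set $b(0)=0$. This function is nonnegative and nondecreasing.

Choose $y(u)$ to attain $b(n(u))$, and put $v'=\int y$. Then
$$0\le\int n\,b(n)\,du=\int\big(n\,g(y)-\kappa y\big)\,du\le W(v')-\kappa v'\le W(v)-\kappa v.\tag{11}$$

Lay out consecutive intervals of lengths $\omega_j$, starting at 0, in decreasing order of $m_j$. Let $m(r)=m_j$ and $h(r)=h_j$ on the $j$-th interval. Up to endpoints, $\{r:m(r)>u\}=(0,n(u))$. Hence
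$$\int b(r)m(r)\,dr=\int\!\int_0^{n(u)}b(r)\,dr\,du\le\int n\,b(n)\,du.\tag{12}$$

Fix a realization with $Y=\int h>0$, and choose $r_0$ with $\int_0^{r_0}h=Y/2$. Since $h\le1$, we have $r_0\ge Y/2$. Cauchy–Schwarz on $(0,r_0)$ gives
$$\int h^2\ge\frac{(Y/2)^2}{r_0}.$$
Monotonicity of $b$ beyond $r_0$, and the choice $y=Y/2$ in the definition of $b(r_0)$, give
$$\int bh\ge\frac Y2\,b(r_0)\ge\Phi(Y/2)-\kappa\frac{(Y/2)^2}{r_0}.$$
Therefore $\Phi(Y/2)\le\int bh+\kappa\int h^2$, which also holds when $Y=0$. Taking expectations and using (11) and (12),
$$\mathbb E\,\Phi(Y/2)\le2\big(W(v)-\kappa v\big)+4\kappa v\le4W(v).$$
Apply (7) with $a=4$. ∎

The *symmetric source* draws a profile $P\sim\xi$ and an independent uniform bijection $\pi$ from ranks to tokens, afresh at each step. It gives token $\pi(i)$ the mass $P_i$.

**Lemma 2.** *Consider one step of the symmetric source, a key $k$ independent of $(P,\pi)$, and an unbiased rule $q$ whose expected risk is at most $v$. Put $L(k,x)=N\,\mathbb E[q(x)\mid k]$, and let $X$ be a uniform token independent of $k$. Then*
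$$\mathbb E\,\Phi(|L(k,X)-1|)\le K\,\Omega(v),$$
*with $K=64$ for set risk and $K=1152$ for top risk.*

*Proof.* Write $q_i=q(\pi(i))$ and $d_i=q_i-P_i$, so that $\sum_id_i=0$. Since $\Pr(\pi(i)=x)=1/N$,
$$L(k,x)=\sum_i\mathbb E[q_i\mid k,\pi(i)=x]=1+\sum_i\mathbb E[d_i\mid k,\pi(i)=x].\tag{13}$$
For a fixed $P$ and a function $D$ of $(k,P,\pi)$, define
$$\langle D\rangle_{ij}(k,x)=\tfrac12\mathbb E\big[|D|\,\big|\,k,P,\pi(i)=x\big]+\tfrac12\mathbb E\big[|D|\,\big|\,k,P,\pi(j)=x\big].$$
Evaluated at $(k,X)$, this has mean $\mathbb E[|D|\mid P]$. By Jensen's inequality, its second moment is at most $\mathbb E[D^2\mid P]$.

*Set risk.* Substituting $d_1=-\sum_{i\ge2}d_i$ in (13) gives
$$|L-1|\le2\sum_P\xi(P)\sum_{i\ge2}\langle d_i\rangle_{i1}.$$
We have $|d_i|\le1$, and unbiasedness gives $\mathbb E[|d_i|\mid P]\le2P_i$. For a uniformly random set $B$ of ranks, the mean of $(\sum_{i\in B}d_i)^2$ is $\frac14\sum_id_i^2$, because $\sum_id_i=0$. Thus $\sum_i\mathbb Ed_i^2\le4v$. Apply Lemma 1 to the items $(P,i)$, $i\ge2$, with weights $\xi(P)$ and masses $P_i$.

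*Top risk.* Put $\varepsilon=1-P_1$ and $e=1-q_1$. Profiles with $\varepsilon=0$ have all $d_i=0$ and can be ignored. For $i\ge3$, split $q_i=q_i'+q_i''$, where
$$q_i'=q_i\min\{1,\varepsilon/e\},$$
and $q_i'=0$ if $e=0$. Then $q_i'\le\varepsilon$ and $\sum_{i\ge3}q_i''\le(e-\varepsilon)_+\le|d_1|$. Let $d_i'$ and $d_i''$ be these two parts minus their means given $(P,\pi)$, so that $d_i=d_i'+d_i''$.

Substituting $d_2=-d_1-\sum_{i\ge3}d_i$ in (13) gives $|L-1|\le2(Y_1+Y_2+Y_3)$. Each $Y$ is a weighted sum as in Lemma 1, with the following items $(P,i)$.

| Sum | Ranks | Weight | Mass | Variable |
|---|---|---|---|---|
| $Y_1$ | $i\ge2$ | $\xi(P)$ | $P_i$ | $(P_i/\varepsilon)\langle d_1\rangle_{12}$ |
| $Y_2$ | $i\ge2$ | $\xi(P)$ | $P_i$ | $\langle d_i''\rangle_{i2}$, and $0$ for $i=2$ |
| $Y_3$ | $i\ge3$ | $\varepsilon\,\xi(P)$ | $P_i/\varepsilon$ | $\langle d_i'\rangle_{i2}/\varepsilon$ |

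All the variables lie in $[0,1]$. Each has mean at most twice its mass, because given $P$ we have $\mathbb E|d_1|\le2\varepsilon$, $\mathbb E|d_i'|\le2P_i$ and $\mathbb E|d_i''|\le2P_i$.

For $Y_1$, the weighted second moments sum to at most $\mathbb Ed_1^2\le v$. The same holds for $Y_2$, since $\sum_i\mathbb E(d_i'')^2\le\mathbb E(\sum_iq_i'')^2\le\mathbb Ed_1^2$. For $Y_3$ they sum to at most the weighted sum of the means, which is at most 2. The items of $Y_3$ have the spectrum of $\xi^\circ$.

By (7) and Lemma 1,
$$\mathbb E\,\Phi(|L-1|)\le9\sum_{j=1}^3\mathbb E\,\Phi(2Y_j)\le576\big(2W_\xi(v)+W_{\xi^\circ}(1)\big)\le1152\,\Omega(v).\qquad∎$$

#### Parts (b) and (c)

Set $\tau=1/(2M)$ and $\theta=1-\tau\ge1/2$. The function $f(L)=\theta L+\tau-L^\theta$ is convex and nonnegative. We claim that
$$f(L)\le\Phi(|L-1|)/M.\tag{14}$$
Since $L^\theta\ge L(1-\tau\ln L)$, we have $f(L)\le\tau(L\ln L-L+1)$.

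- For $L=1+y$ with $y\ge0$, this is at most $\tau y\ln(1+y)$. Also $f(L)\le y$, because $L^\theta\ge1$.
- For $L=1-y$ with $0\le y\le1$, it is at most $\tau y^2\le2\tau y\ln(1+y)$, and here $g(y)=\ln(1+y)$.

This proves (14).

Let $\mathbb P_1$ be the law of $(k,x^{1:T})$ under the watermarked symmetric source. Under $\mathbb P_0$, let the text be uniform and independent of $k$. The detector has type I error at most $\alpha$ under $\mathbb P_0$.

Suppose the detector has miss probability $\beta'$ under a law with density $\Lambda$ relative to $\mathbb P_0$. Hölder's inequality, applied separately to its two decisions, gives
$$\mathbb E_0\Lambda^\theta\le\alpha^\tau+(\beta')^\theta\le\sqrt\beta+\sqrt{\beta'}.\tag{15}$$

**Part (c).** For a memoryless watermark, the pairs $(k^t,x^t)$ are i.i.d. under $\mathbb P_1$, with the likelihood ratio $L$ of Lemma 2. Put $a=\mathbb E_0L^\theta$. By (14) and Lemma 2,
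$$1-a=\mathbb E_0f(L)\le K\Omega(v)/M.$$
By (13), $L\ge Q:=\mathbb E[q_1\mid k,\pi(1)=x]$, and $Q\in[0,1]$. Hence $a\ge\mathbb E_0Q=\bar p$. By (15), $a^T\le2\sqrt\beta\le\beta^{1/4}$. Since $-\ln a\le(1-a)/a$, we conclude that
$$T\,\Omega(v)\ge\frac{\bar p\,M\ln(1/\beta)}{4K}=\frac{\bar p\,A}{4K}.$$

**Part (b).** For a general watermark, define
$$L_t(x)=N\,\mathbb P_1(x^t=x\mid k,x^{<t}),\qquad D_t=\frac1N\sum_xf(L_t(x))=1-\frac1N\sum_xL_t(x)^\theta.$$
Set $L_t\equiv1$ on null histories.

Given $H_t$, the new pair $(P,\pi)$ is independent of the key. Lemma 2 therefore applies under the conditional law of $k$ to $\tilde L_t(x)=N\,\mathbb E[q^t(x)\mid k,H_t]$, with budget $\mathbb E[R_t\mid H_t]$. Moreover, $L_t(x)=\mathbb E[\tilde L_t(x)\mid k,x^{<t}]$. Convexity of $f$, inequality (14) and concavity of $\Omega$ give
$$\mathbb E_1\sum_tD_t\le\frac KM\sum_t\Omega(\mathbb ER_t)\le\frac{KT\,\Omega(v)}M.$$

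Each $D_t$ is determined by $(k,x^{<t})$. Define a law $\mathbb P'$ with the same key distribution as follows. It draws $x^t$ from $L_t/N$ while $\sum_{s\le t}D_s\le1/4$, and uniformly from the first step at which this fails. The laws $\mathbb P'$ and $\mathbb P_1$ agree on the event $\{\sum_tD_t\le1/4\}$. By Markov's inequality, their total variation distance is at most
$$\eta=4KT\,\Omega(v)/M.$$

Let $L_t'$ and $D_t'$ be the corresponding quantities for $\mathbb P'$, and put $\Lambda'=\prod_tL_t'(x^t)$. On every path $\sum_tD_t'\le1/4$, so $\prod_t(1-D_t')\ge3/4$. Successive conditioning shows that $\prod_t\big[L_t'(x^t)^\theta/(1-D_t')\big]$ has mean 1 under $\mathbb P_0$. Hence $\mathbb E_0(\Lambda')^\theta\ge3/4$.

Now (15) gives $3/4\le1/4+\sqrt{1/16+\eta}$, so $\eta\ge3/16$. Equivalently,
$$T\,\Omega(v)\ge\frac{3M}{64K}.\tag{16}$$
Both lower bounds hold with $c=1/25000$. ∎

### C.3 Proof of Theorem 3

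For a fixed text, $G_T$ is binomial with mean $\gamma T$. The Chernoff bound $\Pr(G_T\ge(1+d)\gamma T)\le e^{-d^2\gamma T/3}$ holds for $0\le d\le1$. Taking $d=m/(8\gamma)$ gives the type I bound.

Under OTS-1 we have $\sum_ia_i=m_t$ and $\operatorname{Cov}_\mu(h_i,\mathbf 1_{\text{green}})=(1-\gamma)a_i$. By Theorem 1(b), the conditional green probability $\gamma_t$ at step $t$ is at least $\gamma+m_t/4$. For $s\ge0$, successive conditioning gives
$$\mathbb E\exp\Big(-sG_T+(1-e^{-s})\sum_t\gamma_t\Big)\le1.$$
Put $b=\gamma T+mT/4$ and $x=mT/8$. On the event in the theorem, $\sum_t\gamma_t\ge b$ and $G_T\le b-x$. Since $1-e^{-s}\ge s-s^2/2$, the event has probability at most $\exp(-sx+s^2b/2)$. Take $s=x/b$ and use $b\le5\gamma T/4$. ∎

### C.4 Proof of Corollary 1

Apply (16) with $M=1$ and $K=64$, and then (3):
$$\varepsilon\ge S_p(v)\ge W_p(v)\ge\frac3{4096\,T_0}\ge2\gamma.$$
Thus $\lambda\le v$, and (1) bounds the set risk by $v/2$. Also $m_t=\gamma$ at every step. By Theorem 3 with $m=\gamma$, both errors are at most $\delta$ once $T\ge192\ln(1/\delta)/\gamma$. ∎

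### C.5 Proof of Theorem 4

**(a)** The top token has probability $1-\varepsilon$ under every key. By symmetry, each alternative has mean probability $\varepsilon/(N-1)$. The green rate is $(1-\varepsilon)\gamma+\varepsilon$.

Let $B$ contain a fraction $b$ of the alternatives. Condition on the number $j\in\{\gamma N-1,\gamma N\}$ of green alternatives. The conditional mean of $q(B)$ does not depend on $j$. The hypergeometric variance formula gives the conditional variance
$$\varepsilon^2\,b(1-b)\,\frac{N-1-j}{j(N-2)}.$$
Using $b(1-b)\le1/4$ and $j\ge\gamma N-1$ proves the risk bound.

In this protocol $\mathrm{Gini}=2\varepsilon-\nu\varepsilon^2$. By Appendix B, STA-1 has the smaller green rate exactly when $\gamma\nu(2-\nu\varepsilon)<1$. For $\gamma\le1/2$, this holds whenever $\varepsilon>2(N-1)/N^2$, and in particular when $\varepsilon\ge2/N$.

**(b)** We use Chernoff's theorem (Chernoff, 1952). For i.i.d. observations with likelihood ratio $L$, the best exponent of the sum of the two errors is $-\ln\inf_{0<\theta<1}\mathbb E_0L^\theta$.

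*Attainment.* Fix $\gamma'\in(\gamma,1)$ and use list proportions tending to $\gamma'$. We have $\varepsilon^2(1-\gamma')/(4\gamma')<\rho$, so part (a) gives set risk at most $\rho/N$ for large $N$. The green indicators are i.i.d. under both hypotheses, with means tending to $\gamma'$ and $\gamma'+(1-\gamma')\varepsilon$. Apply Chernoff's theorem, let $N\to\infty$, and then let $\gamma'\downarrow\gamma$.

*Converse.* Use the symmetric source, and let $q^a$ be the watermarked distribution when the top token is $a$. The likelihood ratio is $L=Q+Y$, where
$$Q=q^x(x),\qquad Y=\sum_{a\ne x}q^a(x).$$
For each $x$, their means over the key are $1-\varepsilon$ and $\varepsilon$. The risk constraint gives $\mathbb E_0|Q-(1-\varepsilon)|\le\sqrt{\rho/N}$.

The random-set argument in Lemma 2 gives $\frac1N\sum_{a,x}\mathbb Vq^a(x)\le4\rho/N$. By Cauchy–Schwarz,
$$\mathbb E_0Y^2\le\varepsilon^2+\frac{N-1}N\sum_{a,x}\mathbb Vq^a(x)\le\varepsilon^2+4\rho=\varepsilon^2/\gamma.$$

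For $0<\theta<1$, write $(1-\varepsilon+y)^\theta=(1-\varepsilon)^\theta+y\,\psi(y)$, where
$$\psi(y)=\theta\int_0^1(1-\varepsilon+ty)^{\theta-1}\,dt$$
is convex and decreasing. Jensen's inequality under the probability measure $(Y/\varepsilon)\,d\mathbb P_0$ gives $\mathbb E_0[Y\psi(Y)]\ge\varepsilon\,\psi(\varepsilon/\gamma)$. With $L^*=1-\varepsilon+Y$, this reads
$$\mathbb E_0(L^*)^\theta\ge(1-\gamma)(1-\varepsilon)^\theta+\gamma(1-\varepsilon+\varepsilon/\gamma)^\theta.\tag{17}$$

Finally, $t^\theta\ge\min\{t,1\}$ for $t\ge0$, and $L^*\ge1-\varepsilon$. Taking $t=L/L^*$ gives
$$L^\theta\ge(L^*)^\theta-\frac{|Q-(1-\varepsilon)|}{1-\varepsilon}.$$
So $\mathbb E_0L^\theta$ is at least the right side of (17) minus $\sqrt{\rho/N}/(1-\varepsilon)$, uniformly in $\theta$ and in the watermark. That right side is at least $1-\varepsilon$. Chernoff's theorem now gives the matching upper bound on $\limsup_NE_N$. ∎
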